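\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}[theorem]{Lemma}

\title{\LARGE \bf Uniqueness of Limit Cycles in Eco-evolutionary Dynamics with a Self-renewing or an Externally Supplied Resource}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study two-strategy replicator dynamics whose payoffs are affine in a harvested resource. The resource is either self-renewing, with harvest rates below its growth rate, or externally supplied. Gong and Cao proved that both systems undergo Hopf bifurcations for particular parameter values, and reported two coexisting limit cycles in the first. We prove that, for all payoffs and all time-scale ratios, each system has at most one limit cycle, and that this cycle is hyperbolic. The reported generalized Hopf point is in fact a center. The time-scale ratios admitting a limit cycle, if there are any, form one interval. It runs from the explicit Hopf value either to zero or to the unique homoclinic value, and the sign of one polynomial in the parameters decides the stability of the cycle. Finally, when the resource is both self-renewing and externally supplied, a stable and an unstable limit cycle do coexist for suitable payoffs.
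\end{abstract}

\section{Introduction}
In an eco-evolutionary game the strategies of a population change a resource, and the resource changes the payoffs. Weitz et al.\ \cite{Weitz} showed that this feedback can sustain oscillations. Tilman, Plotkin and Ak\c{c}ay \cite{Tilman} gave the resource its own growth or decay. They analyzed the stability of the equilibria and obtained cycles in part of the parameter space. Later work treats stronger harvesting and growing populations by linearization and simulation \cite{Bairagya}. Limit cycles have also been found in models with mutation \cite{GYGC} or nonlinear imitation \cite{LCW}.

The closest work is that of Gong and Cao \cite{GC}, who compare a self-renewing resource with an externally supplied one. They fix all parameters except one payoff and the time-scale ratio $\epsilon$. Their Theorems 3 and 4 establish a Hopf bifurcation in the first system and a supercritical Hopf bifurcation in the second. From a numerically computed second Lyapunov coefficient they also infer a generalized Hopf bifurcation, and hence two limit cycles, in the first system. Other parameter values are explored mainly numerically. We know of no earlier explicit upper bound for the number of limit cycles of either system.

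In this paper we determine the periodic orbits of both systems for all parameter values admitted in \cite{GC}. Apart from an explicit family of centers, there is at most one periodic orbit, and it is hyperbolic (Theorem~\ref{thm:unique}). We find the set of $\epsilon$ for which it exists, decide its stability, and show that its amplitude in the strategy variable is strictly monotone in $\epsilon$ (Theorem~\ref{thm:diagram}). Thus the two Hopf theorems of \cite{GC} extend to a global bifurcation diagram. The numerical conclusion of \cite{GC} has to be corrected: its generalized Hopf point is a center, and two limit cycles never coexist. They can coexist when the two resource mechanisms act together (Theorem~\ref{thm:mixed}), a model proposed in \cite{GC} for future study.

Our methods come from the theory of Li\'enard systems. The reduction resembles that of Kuang and Freedman \cite{KF} for predator--prey models. The comparison of divergence integrals in Theorem~\ref{thm:unique} is the one behind Zhang's uniqueness theorem \cite{Zhang}. See \cite{Coppel} for related results on quadratic systems, and \cite{CCT} for recent criteria that include hyperbolicity. We also use the idea of rotated vector fields \cite{Duff} and Filippov's use of the potential as a coordinate. Two steps are specific to the present problem. First, the existence of a periodic orbit forces two quadratic polynomials to interlace, unless they are proportional, and this supplies the monotonicity that Zhang's argument needs. Second, an $\epsilon$-dependent coordinate makes the orbit equation monotone in $\epsilon$.

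Section II states the models and Section III derives a common normal form. Section IV proves the two main theorems and applies them to the examples of \cite{GC}. Section V treats the combined resource, and Section VI concludes.

\section{Problem Setup}
\subsection{Eco-evolutionary Systems}
Two strategies harvest a resource $m$ with efforts $0<e_1<e_2$. If $x$ is the frequency of the first strategy, then
\[
\dot m=\epsilon\big(f(m)-qm(e_1x+e_2(1-x))\big),
\]
where $q>0$. We allow every $\epsilon>0$. The self-renewing and the externally supplied resource have
\[
f_1(m)=m(1-m/\kappa),\qquad f_2(m)=K-wm,
\]
respectively, with $\kappa,K,w>0$. For $f_1$ we assume $qe_2<1$, as in \cite{Tilman,GC}.

\subsection{Normalized Models}
Let $m_0<m_1$ be the positive solutions of $f(m)=qe_2m$ and $f(m)=qe_1m$, and put $r=(m-m_0)/(m_1-m_0)$. The payoff advantage of the first strategy is $g=x\gamma_1(r)+(1-x)\gamma_0(r)$, where
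\[
\gamma_1=a(1-r)-cr,\qquad \gamma_0=b(1-r)-dr,
\]
and $a,b,c,d\in\mathbb R$ are the payoff parameters of \cite{GC}. On $[0,1]^2$ we obtain
\begin{equation}\label{general}
\dot x=x(1-x)g,\quad \dot r=\epsilon\big(xM(r)-(1-x)N(r)\big),
\end{equation}
\begin{equation}\label{MN}
M=\frac{f(m)-qe_1m}{m_1-m_0},\qquad N=\frac{qe_2m-f(m)}{m_1-m_0}.
\end{equation}
For $f=f_1$ and $f=f_2$ these are the systems $\Sigma_s$ and $\Sigma_e$ of \cite{GC}. Both reduce to
\[
\Sigma:\quad \dot x=x(1-x)g(x,r),\qquad \dot r=\epsilon\rho(r)(x-r),
\]
where $\rho(r)=\alpha(1-r)+\beta r$ and $\alpha,\beta>0$.

\begin{lem}\label{lem:reduce}
$\Sigma_s$ is $\Sigma$ with $\alpha=1-qe_2$ and $\beta=1-qe_1$. Put $w_i=w+qe_i$. After an increasing change of $x$ and a positive change of time, both independent of $\epsilon$, $\Sigma_e$ becomes $\Sigma$ with $\alpha=\beta=1$ and payoffs $(a/w_1,b/w_2,c/w_1,d/w_2)$.
\end{lem}
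\begin{proof}
For $f_1$ we have $M=\rho(r)(1-r)$ and $N=\rho(r)r$. For $f_2$ we have $M=w_1(1-r)$ and $N=w_2r$. In the latter case put $p=w_1x+w_2(1-x)$ and $X=w_1x/p$. Then $\dot r=\epsilon p(X-r)$ and
\[
\dot X=pX(1-X)\big(X\gamma_1/w_1+(1-X)\gamma_0/w_2\big).
\]
It remains to divide by $p$.
\end{proof}

The decaying-resource model of \cite{Tilman} also has the form $\Sigma$, with $\alpha=\beta$.

\section{Preparatory Analysis}
The square is positively invariant under $\Sigma$. Orbits on the invariant edges $x=0$ and $x=1$ tend to $(0,0)$ and $(1,1)$, respectively. At all other boundary points the field points inwards. In the open square put $u=x/(1-x)$ and $v=r/(1-r)$, and multiply the field by $(1+u)(1+v)$. This gives
\begin{equation}\label{uv}
\dot u=u(b+au-dv-cuv),\quad \dot v=\epsilon P(v)(u-v),
\end{equation}
with $P(v)=(1+v)(\alpha+\beta v)$. With $y=\log(u/v)$, system \eqref{uv} becomes
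\begin{equation}\label{lienard}
\dot v=H(v)(e^y-1),\quad \dot y=G(v)-Q(v)(e^y-1),
\end{equation}
where $H=\epsilon vP$ and
\[
G=b+(a-d)v-cv^2,\qquad Q=\epsilon P-v(a-cv).
\]

For any system of the form \eqref{lienard} with $H>0$, put
\[
s=\int\frac{dv}{H},\qquad \Phi=\int\frac{Q\,dv}{H},\qquad \eta=y+\Phi .
\]
Then $\dot\eta=G$ and $\dot\Phi=Q(e^y-1)$. In the coordinates $(s,y)$ the field $\mathcal X$ has divergence $-Qe^y$. Hence, for every real $\lambda$,
\begin{equation}\label{dulac}
\operatorname{div}(B\mathcal X)=-B\,(Q+\lambda G),\qquad B=e^{\Phi-\lambda\eta}.
\end{equation}

\subsection{Interior Equilibria}
The interior equilibria are the points with $y=0$ and $G(v)=0$. There the Jacobian of \eqref{lienard} has determinant $-HG'$ and trace $-Q$. If $G$ has a positive zero $v_*$ with $G'(v_*)<0$, we call the corresponding equilibrium $E$ and say that \emph{$E$ exists}. In that case $D=(a-d)^2+4bc>0$ and
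\[
G=(v_*-v)L(v),\quad L(v)=cv+b/v_*,\quad L(v_*)=\sqrt D .
\]
So there are two possibilities. Either $b,c\ge0$ and $E$ is the only interior equilibrium, or $bc<0$ and there is also a hyperbolic saddle $S$ at the zero $v_s$ of $L$.

Define
\[
\epsilon_H=\frac{v_*(a-cv_*)}{P(v_*)},\qquad
\epsilon_N=\frac{v_s(a-cv_s)}{P(v_s)},
\]
the latter when $S$ exists, and
\begin{equation}\label{Lambda}
\Lambda=\alpha c(b+d)+\beta b(a+c).
\end{equation}
The traces at $E$ and $S$ have the signs of $\epsilon_H-\epsilon$ and $\epsilon_N-\epsilon$. Since $-G'(v)=(d+cv)-(a-cv)$, we have
\begin{equation}\label{roots}
\begin{aligned}
a-cv_*&=d+cv_s=\tfrac12(a+d-\sqrt D),\\
d+cv_*&=a-cv_s=\tfrac12(a+d+\sqrt D),
\end{aligned}
\end{equation}
where the middle terms are omitted if $S$ is absent. The product of these two numbers is $ad-bc$. Therefore
\begin{equation}\label{positive}
\epsilon_H>0\iff a+d>0\ \text{ and }\ ad>bc .
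\end{equation}
At a zero of $G$ we have $v(a-cv)=dv-b$. If $bc<0$, then $v_*v_s=-b/c$, $v_*+v_s=(a-d)/c$ and $c(v_*-v_s)=\sqrt D$. Substitution gives
\begin{equation}\label{gap}
\epsilon_H-\epsilon_N=\frac{\sqrt D\,\Lambda}{c^2P(v_*)P(v_s)}.
\end{equation}

\begin{lem}\label{lem:prop}
Suppose that $E$ exists. Then $Q$ is a constant multiple of $G$ if and only if $\Lambda=0$ and $\epsilon=\epsilon_H$.
\end{lem}
\begin{proof}
The coefficient vectors of $P$, $v(a-cv)$ and $G$ in the basis $1,v,v^2$ have determinant $-\Lambda$. The polynomials $P$ and $G$ are independent, since only $G$ vanishes at $v_*$. So $\Lambda=0$ exactly when $v(a-cv)=\epsilon_0P+\lambda G$ for some constants $\epsilon_0,\lambda$. Evaluation at $v_*$ gives $\epsilon_0=\epsilon_H$.
\end{proof}

We call the situation of Lemma~\ref{lem:prop} the \emph{center case}.

The reflection $(x,r)\mapsto(1-x,1-r)$ replaces $(a,b,c,d,\alpha,\beta)$ by $(d,c,b,a,\beta,\alpha)$. It preserves $\Lambda$ and the zero-trace values $\epsilon_H,\epsilon_N$. \emph{In the proofs of Sections III and IV we therefore assume $b\ge0$ whenever $E$ exists.} Then either $c<0<b$ and $v_s>v_*$, or $c\ge0$, in which case we put $v_s=\infty$. In both cases $L>0$ on $(0,v_s)$.

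\subsection{Limit Sets}
By a \emph{contour} we mean a periodic orbit, or a homoclinic loop of $S$ with $S$ included. A contour is a Jordan curve oriented by the flow, so it meets any transversal arc at most once.

\begin{lem}\label{lem:limit}
\begin{enumerate}
\item[(i)] If $E$ does not exist, every orbit converges to an equilibrium.
\item[(ii)] If $E$ exists, every contour consists of two graphs over an interval $[v_-,v_+]$, one in $y\ge0$ and one in $y\le0$. Here $v_-<v_*<v_+\le v_s$, and $v_+=v_s$ exactly for a loop.
\item[(iii)] If $E$ exists, the $\omega$-limit set of an orbit in the open square is an interior equilibrium, a contour, or, when $c<0$, the corner $(1,1)$.
\end{enumerate}
\end{lem}
\begin{proof}
Along a nonconstant interior orbit, the critical points of $v$ occur at $y=0$, where $\ddot v=HG\neq0$. Thus $G>0$ at minima and $G<0$ at maxima.

(i) Between the values of $v$ at two consecutive critical points there would be a zero of $G$ with $G'<0$. So $r$ is eventually monotone and has a limit $r_\infty$. On the $\omega$-limit set we have $r=r_\infty$ and $\dot r=0$, so this set is the point $(r_\infty,r_\infty)$.

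(ii) The extreme values of $v$ on a contour satisfy $G(v_-)\ge0\ge G(v_+)$, with equality only at $S$. This gives the inequalities. The contour meets each of the transversal segments $0<v<v_*$ and $v_*<v<v_s$ of the line $y=0$ at most once, so $v$ has no further critical points.

(iii) The function
\[
V=\log\frac{x}{1-x}-\int_0^r\frac{\gamma_1-\gamma_0}{\epsilon\rho}\,dr
\]
satisfies $\dot V=g(r,r)=(1-r)^2G(v)$ along $\Sigma$. Choose a small $\delta>0$ such that $g(r,r)\ge0$ for $r\le2\delta$. On any time interval on which $x\le\delta$, the inequality $r\le2\delta$ holds after a time of at most $1/(\epsilon\delta\min(\alpha,\beta))$. So $V$ decreases by at most a fixed constant on such an interval. The integral in $V$ is bounded, and therefore $x$ stays away from $0$ in forward time.

If $c\ge0$, the reflected argument keeps $x$ away from $1$. If $c<0$, the corner $(1,1)$ is a sink with eigenvalues $c$ and $-\epsilon\beta$, so an $\omega$-limit set meeting $x=1$ equals that corner. Every other $\omega$-limit set is a compact subset of the open square. The field is analytic and the determinant at $E$ is positive, so $E$ is attracting, repelling or a center. Hence a limit set containing $E$ equals $\{E\}$. The Poincar\'e--Bendixson theorem \cite{Perko} now gives the claim.
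\end{proof}

\section{Bifurcation and Stability Analyses}
\subsection{Uniqueness of the Limit Cycle}
We first show that a contour restricts the relative position of the zeros of $G$ and $Q$.

\begin{lem}\label{lem:interlace}
Suppose that there is a contour and that we are not in the center case. Then there are $\lambda\in\mathbb R$, $\sigma\ne0$ and $v_-<v_1<v_*<v_2<v_+$ such that
\begin{equation}\label{F}
F:=Q+\lambda G=\sigma(v-v_1)(v-v_2).
\end{equation}
The number $\epsilon_H-\epsilon$ has the sign of $\sigma$. If $b,c\ge0$, then $\epsilon<\epsilon_H$. If $bc<0$, then $\epsilon$ lies strictly between $\epsilon_H$ and $\epsilon_N$.
\end{lem}
\begin{proof}
Integrate \eqref{dulac} over the interior of the contour. It follows that, for every $\lambda$, the nonzero polynomial $Q+\lambda G$ changes sign in $(v_-,v_+)$. Put $R=-Q/G$, so that $Q+\lambda G=G(\lambda-R)$. If the intervals $R((v_-,v_*))$ and $R((v_*,v_+))$ were disjoint, a value $\lambda$ weakly separating them would give no sign change. So they have a common value $\lambda=R(v_1)=R(v_2)$. Since $\deg F\le2$, this proves \eqref{F}.

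The number $Q(v_*)=F(v_*)$ has the sign of $-\sigma$. If $c<0$, then $Q(v_s)=F(v_s)$ has the sign of $\sigma$, so $\epsilon$ lies strictly between $\epsilon_H$ and $\epsilon_N$. Finally, suppose that $b,c\ge0$ and $\sigma<0$. Then $F(0)=\epsilon\alpha+\lambda b<0$, so $\lambda<0$. But then $\sigma=\epsilon\beta+(1-\lambda)c>0$, a contradiction.
\end{proof}

\begin{theorem}\label{thm:unique}
Let $a,b,c,d\in\mathbb R$ and $\alpha,\beta,\epsilon>0$.
\begin{enumerate}
\item[(i)] If $E$ exists, $\Lambda=0$ and $\epsilon=\epsilon_H$, then $E$ is a center and $\Sigma$ has no limit cycle.
\item[(ii)] Otherwise $\Sigma$ has at most one periodic orbit. Such an orbit is hyperbolic and occurs only for $\epsilon\ne\epsilon_H$. It is stable if $\epsilon<\epsilon_H$ and unstable if $\epsilon>\epsilon_H$.
\end{enumerate}
In particular, each of $\Sigma_s$ and $\Sigma_e$ has at most one limit cycle.
\end{theorem}
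\begin{proof}
(i) By Lemma~\ref{lem:prop} and \eqref{dulac}, some $B\mathcal X$ is divergence free. So there is a first integral on the open square whose critical points are exactly the equilibria. It has a nondegenerate extremum at $E$, and no periodic orbit is isolated.

(ii) Suppose that a periodic orbit exists. All periodic orbits surround $E$ and no other equilibrium, and $E$ is hyperbolic by Lemma~\ref{lem:interlace}. So there is an innermost periodic orbit $\Gamma$. Take $\lambda,\sigma,v_1,v_2$ from Lemma~\ref{lem:interlace} applied to $\Gamma$, and suppose first that $\sigma>0$.

Let $\Pi$ be the return map to the half-line $\{v=v_1,\ y>0\}$. An orbit between $\Gamma$ and a larger periodic orbit cannot converge to an equilibrium. Along it, $v$ therefore has alternating maxima in $(v_+,v_s)$ and minima in $(0,v_-)$. Hence $\Pi$ is defined on an interval that contains a neighborhood of the point of $\Gamma$ and the points of all other periodic orbits. We choose this interval so that every return arc stays in $v<v_s$ and consists of four pieces: two crossings of the strip $v_1\le v\le v_2$, a cap in $v\ge v_2$, and a cap in $v\le v_1$.

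Parametrize the half-line by the flux coordinate $\zeta$, where $d\zeta=B(e^y-1)\,dy$. Liouville's formula and \eqref{dulac} give
\[
\Pi'(\zeta)=e^{-J(\zeta)},\qquad J(\zeta)=\int F(v(t))\,dt,
\]
where the integral is over the return arc, in the time of \eqref{lienard}. We claim that $J$ is strictly increasing. When $\zeta$ increases, each of the four pieces moves outwards, since orbits do not cross. A crossing of the strip contributes
\[
\int_{v_1}^{v_2}\frac{F(v)\,dv}{H(v)\,|e^{y(v)}-1|}.
\]
Here $F<0$ and the denominator strictly increases, so the contribution strictly increases.

On a cap we have $\dot\eta=G\neq0$. Thus the cap is a graph $v=v(\eta)$ and contributes $\int (F/|G|)\,|d\eta|$. The integrand equals
\[
\sigma\,\frac{v-v_2}{v-v_*}\,\frac{v-v_1}{L(v)}
\quad\text{or}\quad
\sigma\,\frac{v_1-v}{v_*-v}\,\frac{v_2-v}{L(v)}
\]
for $v_2<v<v_s$ or $0<v<v_1$, respectively. Each fraction is positive and increases as $v$ moves away from $[v_1,v_2]$. For the fractions containing $L$ this follows from
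\[
\Big(\frac{v-v_i}{L(v)}\Big)'=\frac{L(v_i)}{L(v)^2}>0 .
\]
An outer cap covers a larger $\eta$-interval, and at equal $\eta$ it is farther from the strip. Its contribution is therefore larger. This proves the claim.

Consequently $\Pi(\zeta)-\zeta$ is strictly concave. It is positive just inside $\Gamma$, because $E$ is a source and $\Gamma$ is innermost. So it has negative derivative at $\Gamma$ and is negative beyond $\Gamma$. Thus $\Gamma$ is hyperbolic, stable and unique.

If $\sigma<0$, then $J$ is strictly decreasing and $E$ is a sink. Now $\Pi(\zeta)-\zeta$ is strictly convex and negative just inside $\Gamma$. So $\Gamma$ is hyperbolic, unstable and unique.
\end{proof}

In particular, a stable interior equilibrium and a stable limit cycle never coexist in either system.

\subsection{Dependence on the Time Scale}
We now fix all parameters except $\epsilon$, and assume in the next two lemmas that $E$ exists.

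\begin{lem}\label{lem:none}
If $\epsilon_H\le0$, there is no contour for any $\epsilon>0$.
\end{lem}
\begin{proof}
By Lemma~\ref{lem:interlace}, only the case $c<0<b$, $\epsilon_N>0$ remains. By \eqref{roots}, $ad\le bc$ and $u_0=-d/c$ lies in $(v_*,v_s]$. On the line $u=u_0$, system \eqref{uv} gives
\begin{equation}\label{line}
\dot u=u_0(bc-ad)/c .
\end{equation}
A contour contains the point $(u,v)=(v_-,v_-)$, where $u<u_0$. If $ad<bc$, the line is crossed in one direction only, so the contour lies in $u<u_0$. If $ad=bc$, then $u_0=v_s$, and the line is invariant and is the stable manifold of $S$. There is then no loop, and periodic orbits again lie in $u<u_0$.

In $0<u<u_0$, divide the field \eqref{uv} by $u(d+cu)P(v)>0$. The divergence becomes
\[
\frac{ad-bc}{(d+cu)^2P(v)}-\frac{\epsilon}{u(d+cu)}<0,
\]
which excludes contours.
\end{proof}

\begin{lem}\label{lem:nest}
Let $\epsilon_H>0$. If there are contours for two different values of $\epsilon$, then the $u$-range of one lies in the interior of the $u$-range of the other. In particular, at most one value of $\epsilon$ admits a homoclinic loop of $S$.
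\end{lem}
\begin{proof}
By \eqref{roots} and \eqref{positive}, we have $ad>bc$ and $d>0$, and $d+cv_s>0$ if $c<0$. All contours lie in $d+cu>0$; for $c<0$ this follows from \eqref{line}. In that region $\dot u=k(u)z$, where
\[
k=u(d+cu),\qquad z=n(u)-v,\qquad n=\frac{b+au}{d+cu}.
\]
The functions $k$, $n$ and $n'$ are positive. On $z=0$ we have $\dot z=\epsilon P(v)G(u)/(d+cu)$. So the proof of Lemma~\ref{lem:limit}(ii) applies with $(u,z)$ in place of $(v,y)$. A contour consists of two graphs, in $z\ge0$ and $z\le0$, over an interval $[u_-,u_+]$. Here $u_-<v_*<u_+$, and $u_+=v_s$ for a loop.

Extend \eqref{uv} to $v>-\min(1,\alpha/\beta)$, where $P>0$, and put
\[
U=\int_v^{n(u)}\frac{n(u)-\nu}{P(\nu)}\,d\nu,\qquad
T=\int_v^{n(u)}\frac{d\nu}{P(\nu)} .
\]
Then $U_v=-z/P$ and $U_u=n'T$. For fixed $u$, $U$ tends to infinity at both ends of the $v$-interval. So $Y=U/\epsilon\in(0,\infty)$ can replace $v$ as a coordinate on each side $\pm z>0$. Orbits satisfy
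\[
\frac{dY}{du}=\frac{n'T}{\epsilon}-\frac{u-v}{k}=:\Psi_\pm(u,Y,\epsilon).
\]
At fixed $(u,Y)$ we have $\partial_\epsilon v=-UP/(\epsilon z)$ and $\partial_\epsilon T=U/(\epsilon z)$. Hence
\[
\partial_\epsilon\Psi_\pm=-\frac1{\epsilon z}\Big(\frac{n'(zT-U)}{\epsilon}+\frac{UP}{k}\Big).
\]
The bracket is positive, because
\[
zT-U=\int_v^{n(u)}\frac{\nu-v}{P(\nu)}\,d\nu>0 .
\]
Thus $\Psi_+$ strictly decreases and $\Psi_-$ strictly increases with $\epsilon$.

Let $Y(u)$ and $\tilde Y(u)$ be the arcs in $z>0$ of contours for $\epsilon<\tilde\epsilon$. Each tends to zero at both ends of its range. Suppose that $\tilde Y(u_1)<Y(u_1)$ at some $u_1$, and that $\tilde u_+\ge u_+$. Every solution of the $\epsilon$-equation starting between these two values stays between $\tilde Y$ and $Y$ on $[u_1,u_+)$. Infinitely many distinct orbit arcs then tend to the point $(u_+,n(u_+))$. This is impossible, since that point is regular or a hyperbolic saddle. So $\tilde Y(u_1)<Y(u_1)$ implies $\tilde u_+<u_+$. Likewise, by solving the $\tilde\epsilon$-equation backwards, $\tilde Y(u_1)>Y(u_1)$ implies $\tilde u_-<u_-$.

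Both arcs are defined near $v_*$ and cannot coincide there. Hence $\tilde u_+<u_+$ or $\tilde u_-<u_-$. On the side $z<0$ the roles of $\epsilon$ and $\tilde\epsilon$ are exchanged, so $u_+<\tilde u_+$ or $u_-<\tilde u_-$. Together these alternatives give strict nesting. Two loops would share the endpoint $v_s$, which proves the last assertion.
\end{proof}

We can now give the bifurcation diagram. It applies to $\Sigma_s$ and $\Sigma_e$ through Lemma~\ref{lem:reduce}.

\begin{theorem}\label{thm:diagram}
Fix $a,b,c,d\in\mathbb R$ and $\alpha,\beta>0$.
\begin{enumerate}
\item[(a)] If $E$ does not exist, or if $\epsilon_H\le0$, then for every $\epsilon>0$ every orbit converges to an equilibrium.
\item[(b)] Let $\epsilon_H>0$ and $b,c\ge0$. Then $\Lambda>0$. For $\epsilon\ge\epsilon_H$, $E$ attracts the whole open square. For $\epsilon<\epsilon_H$, a limit cycle attracts the open square minus $E$.
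\item[(c)] Let $\epsilon_H>0$ and $bc<0$. Then $\epsilon_N>0$, and $S$ has a homoclinic loop for exactly one value $\epsilon=\epsilon_h$.
\begin{itemize}
\item If $\Lambda>0$, then $\epsilon_N<\epsilon_h<\epsilon_H$. A periodic orbit exists exactly for $\epsilon_h<\epsilon<\epsilon_H$, and it is stable.
\item If $\Lambda<0$, then $\epsilon_H<\epsilon_h<\epsilon_N$. A periodic orbit exists exactly for $\epsilon_H<\epsilon<\epsilon_h$, and it is unstable.
\item If $\Lambda=0$, then $\epsilon_N=\epsilon_h=\epsilon_H$. Periodic orbits exist only at this value, and they fill the interior of the loop minus $E$.
\end{itemize}
\item[(d)] In (b), and in (c) with $\Lambda\ne0$, the limit cycle shrinks to $E$ as $\epsilon\to\epsilon_H$. As $\epsilon$ moves away from $\epsilon_H$, the maximum of $x$ on the cycle strictly increases and the minimum strictly decreases.
\end{enumerate}
\end{theorem}
\begin{proof}
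Part (a) follows from Lemmas~\ref{lem:limit} and~\ref{lem:none}.

(b) By \eqref{positive}, $a,d>0$. Since $L(v_*)>0$, the numbers $b,c$ are not both zero, so $\Lambda>0$. For $\epsilon\ge\epsilon_H$ there is no contour, by Lemma~\ref{lem:interlace}. For $\epsilon<\epsilon_H$, $E$ is a source. Lemma~\ref{lem:limit}(iii) and Theorem~\ref{thm:unique} give both claims.

(c) We have $c<0<b$, and $\epsilon_N>0$ by \eqref{roots}. An eigenvector of \eqref{lienard} at $S$ with eigenvalue $\ell$ is $(H(v_s),\ell)$. So one unstable branch enters the quadrant $\{v>v_s,\ y>0\}$. This quadrant is positively invariant and $v$ increases in it, so its orbits tend to the corner $(1,1)$. The other unstable branch $W^u$ starts in $\{v<v_s,\ y<0\}$. Let $W^s$ be the stable branch that arrives from $\{v<v_s,\ y>0\}$.

By Lemma~\ref{lem:limit}(iii), each $\epsilon>0$ lies in exactly one of the following sets:
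\begin{itemize}
\item $\mathcal O$: $W^u$ reaches the line $v=v_s$, necessarily with $y>0$;
\item $\mathcal H$: $W^u$ is homoclinic;
\item $\mathcal I$: $W^u$ tends to $E$ or to a periodic orbit.
\end{itemize}
The set $\mathcal O$ is open by transversality. For $\epsilon\in\mathcal I$ the limit set of $W^u$ is asymptotically stable; for a periodic orbit this follows from Theorem~\ref{thm:unique}. So $W^u$ enters a trapping neighborhood in $v<v_s$, which persists for nearby $\epsilon$. Hence $\mathcal I$ is open.

For $\epsilon\in\mathcal O$, an arc of $W^u$ and a segment of $v=v_s$ bound a compact negatively invariant disc containing $W^s$. There is no loop, so $W^s$ tends in backward time to $E$ or to a periodic orbit, which is then repelling. In the center case neither $E$ nor any periodic orbit attracts or repels, so this case belongs to $\mathcal H$.

The separatrices of $S$ lie outside every periodic orbit. Therefore the periodic orbit, or $E$ if there is none, attracts for $\epsilon\in\mathcal I$ and repels for $\epsilon\in\mathcal O$. By Theorem~\ref{thm:unique}, for $\epsilon\notin\mathcal H$ a periodic orbit exists exactly when
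\begin{equation}\label{exist}
\epsilon\in\big(\mathcal I\cap(0,\epsilon_H)\big)\cup\big(\mathcal O\cap(\epsilon_H,\infty)\big).
\end{equation}
By Lemma~\ref{lem:interlace} there is no contour for small or for large $\epsilon$. The stability of $E$ then shows that small values lie in $\mathcal O$ and large values in $\mathcal I$. By connectedness $\mathcal H\neq\emptyset$, and by Lemma~\ref{lem:nest} it is a single point $\epsilon_h$. Thus $\mathcal O=(0,\epsilon_h)$ and $\mathcal I=(\epsilon_h,\infty)$.

Let $\Lambda\ne0$. The position of $\epsilon_h$ follows from Lemma~\ref{lem:interlace} and \eqref{gap}, and \eqref{exist} settles every $\epsilon\ne\epsilon_h$. At $\epsilon_h$ the traces at $E$ and $S$ have opposite signs. A loop whose interior contains no other separatrix of the saddle attracts from inside if the trace at the saddle is negative, and repels if it is positive \cite{Perko}. A periodic orbit inside our loop would therefore have the same stability as the loop. The annulus between them would contain a second periodic orbit, contrary to Theorem~\ref{thm:unique}.

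Let $\Lambda=0$. Then $\epsilon_N=\epsilon_H$ by \eqref{gap}, and this value is the center case, so it equals $\epsilon_h$. Lemma~\ref{lem:interlace} excludes contours at other values. At $\epsilon_h$ the first integral is constant on the loop, and $E$ is its only critical point inside. So its other level curves inside the loop are periodic orbits.

(d) The cycle is hyperbolic, so $u_\pm$ depend continuously on $\epsilon$. By Lemma~\ref{lem:nest} they are injective functions on an interval, hence strictly monotone. At $\epsilon_H$ there is no periodic orbit, so $E$ is an attracting or repelling focus. It has arbitrarily small neighborhoods that are trapping in forward or backward time. Each persists for $\epsilon$ near $\epsilon_H$, and contains a periodic orbit on the side of $\epsilon_H$ where the stability of $E$ is reversed. So the cycle shrinks to $E$, which also fixes the direction of monotonicity.
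\end{proof}

Thus, whenever $\epsilon_H>0$, the Hopf bifurcation is supercritical for $\Lambda>0$ and subcritical for $\Lambda<0$. For $\Sigma_e$, Lemma~\ref{lem:reduce} gives $\Lambda=(ab+2bc+cd)/(w_1w_2)$ in the original payoffs. Its sign does not depend on the ecological parameters.

\subsection{Illustration}
The examples of \cite{GC} use $q=w=1$, $e_1=0.2$, $e_2=0.8$, $a=0.2$, $b=0.1$ and $d=0.4$.

For $\Sigma_s$, $E$ exists with $\epsilon_H>0$ exactly when $-0.1<c<0.8$, and $\Lambda=0.18c+0.016$. At $(c,\epsilon)=(-4/45,1/7)$ we have
\[
Q=\tfrac1{35}-\tfrac2{35}v+\tfrac8{315}v^2=\tfrac27G .
\]
This is the point $(-0.0889,0.1429)$ at which \cite{GC} reports a second Lyapunov coefficient of $4.8221\times10^{-5}$. By Theorem~\ref{thm:unique}, $E$ is a center there, so all Lyapunov coefficients vanish. Figure 3(e) of \cite{GC} reports two limit cycles at $(c,\epsilon)=(-0.091,0.145)$. There $v_*=10/13$, $v_s=10/7$ and
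\[
\epsilon_H=\tfrac{351}{2438}<\epsilon_N=\tfrac{231}{1598}<0.145 ,
\]
so the system has no periodic orbit at all.

For $\Sigma_e$, $E$ exists with $\epsilon_H>0$ exactly when $-1/60<c<4/5$, and $\Lambda$ has the sign of $1+30c>0$. This recovers the supercritical bifurcation of \cite{GC}. If $e_1$ is changed to $0.4$, then $E$ exists for $c>-5/126$. For $-5/126<c<-1/30$ we then have $\Lambda<0$. So the externally supplied resource also produces unstable limit cycles.

\section{Dynamic Behaviors with a Combined Resource}
We finally ask whether uniqueness persists when the resource both renews itself and is supplied from outside. It does not, however weak the supply.

\begin{theorem}\label{thm:mixed}
Let $f=f_1+f_2$, and fix any $K,\kappa,w,q,\epsilon>0$ and $0<e_1<e_2$. There is a nonempty open set of payoffs $(a,b,c,d)$ for which \eqref{general} has a stable and an unstable limit cycle around the same equilibrium.
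\end{theorem}
\begin{proof}
\emph{Step 1: normal form.} The polynomials $M,N$ in \eqref{MN} have degree two and are positive on $(0,1)$. Moreover $M(1)=N(0)=0$, and $N$ is convex. Their sum is a positive multiple of $m$, and $f(0)=K\ne0$, so they are coprime. Their Wronskian is
\[
W=N'M-NM'=\frac{q(e_2-e_1)}{m_1-m_0}\Big(K+\frac{m^2}{\kappa}\Big)>0 .
\]
Put $y=\log\big(xM/((1-x)N)\big)$ and multiply the field by $M/(1-x)$. We obtain \eqref{lienard}, with $r$ in place of $v$ and with
\[
H=\epsilon MN,\quad G=N\gamma_1+M\gamma_0,\quad Q=\epsilon W-N\gamma_1 .
\]
Multiplying $(a,b,c,d,\epsilon)$ by a positive constant only rescales time. So it suffices to prove the theorem for one value of $\epsilon$. We start with $\epsilon=1$.

\emph{Step 2: choice of payoffs.} For a function $\theta(r)$ define
\[
\mathcal L\theta=\tfrac52\theta''+\big(5W'/W-2H'/H\big)\theta' .
\]
Let $\theta_0=NM'/W=N'M/W-1$. Then $\theta_0'(1)=-N'(1)/N(1)\ne0$, while $H'/H\to-\infty$ as $r\uparrow1$. So we can fix $r_0\in(0,1)$ with $\theta_0'(r_0)\neq0$ and $\mathcal L\theta_0(r_0)\ne0$.

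Put $\xi=r-r_0$ and $F=\sigma\xi^3+\mu\xi^2$. By coprimality there are unique affine functions $p_0,p_1$ with
\[
Np_1+Mp_0=F-W .
\]
Let $\theta=Np_1/W$ and $\lambda=1+\theta(r_0)$. For $F=0$ we have $p_1=M'$ and $\theta=\theta_0$. Whenever $\lambda\ne0,1$, define the payoffs by $\gamma_1=p_1/(\lambda-1)$ and $\gamma_0=p_0/\lambda$. Substitution gives
\begin{equation}\label{mixedG}
\begin{aligned}
Q+\lambda G&=F,\\
\lambda(\lambda-1)G&=W\big(\theta-\theta(r_0)\big)+(\lambda-1)F .
\end{aligned}
\end{equation}
In particular $G(r_0)=Q(r_0)=0$.

Take $\mu=0$. The values of $\theta$, $\theta'$ and $\mathcal L\theta$ at $r_0$ are affine functions of $\sigma$, and the last two are nonzero at $\sigma=0$. The first is not constant. Otherwise the affine solutions of $N\phi_1+M\phi_0=\xi^3$ would satisfy $\phi_1(r_0)=0$, and hence $\phi_0(r_0)=0$. Then $\xi^2$ would be a linear combination of $N$ and $M$, forcing $W(r_0)=0$.

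The value of $\theta'\theta(1+\theta)$ at $r_0$ is therefore a nonzero polynomial in $\sigma$ of degree at most three, with at least two distinct real zeros. Such a polynomial changes sign. Fix $\sigma\ne0$ for which it is negative and $\mathcal L\theta(r_0)\ne0$. Then $\lambda\neq0,1$, and \eqref{mixedG} gives, at $r_0$,
\[
G'=\frac{W\theta'}{\theta(1+\theta)}<0,\qquad
\chi:=\frac{G''}{2G'}=\frac{W'}{W}+\frac{\theta''}{2\theta'} .
\]
So the equilibrium $(r,y)=(r_0,0)$ has nonzero imaginary eigenvalues.

\emph{Step 3: the equilibrium is a focus.} Put $h=-\int_{r_0}^r(G/H)\,dr$ and $R=-Q/G=\lambda-F/G$. With all coefficients evaluated at $r_0$,
\begin{align*}
h&=-\frac{G'}{2H}\,\xi^2\Big(1+\frac23\Big(\chi-\frac{H'}{H}\Big)\xi+O(\xi^2)\Big),\\
R-\lambda&=-\frac{\sigma}{G'}\,\xi^2\big(1-\chi\xi+O(\xi^2)\big).
\end{align*}
Since $5\chi-2H'/H=\mathcal L\theta/\theta'$, it follows that
\[
R-\lambda=\frac{2\sigma H}{(G')^2}\,h\,\Big(1-\frac{\mathcal L\theta}{3\theta'}\,\xi+O(\xi^2)\Big).
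\]
Let $R_\pm(h)$ be the two branches of $R$ on $\pm\xi\ge0$. They are $C^1$ up to $h=0$, and $R_+-R_-$ has a fixed nonzero sign for small $h>0$.

For small $y_0>0$, the forward and backward half-orbits through $(r_0,y_0)$ solve, respectively,
\[
\frac{dh}{dy}=-\frac{e^y-1}{1+R_\pm(h)(e^y-1)},\qquad h(y_0)=0 .
\]
For $y\ne0$ the right side is strictly increasing in $R_\pm$. By scalar comparison, the two solutions return to $h=0$ at different negative values of $y$, in an order independent of $y_0$. So the equilibrium is an attracting or repelling focus.

\emph{Step 4: two reversals of stability.} For small $\mu\ne0$ we still have $G(r_0)=Q(r_0)=0$ and $G'(r_0)<0$. Now $F$ has the sign of $\mu$ for small $\xi\ne0$. Integrating \eqref{dulac} over the region enclosed by one turn of an orbit and a transversal segment shows that the equilibrium attracts for $\mu>0$ and repels for $\mu<0$. Choose a small $\mu$ that reverses the stability found in Step 3.

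Next keep the payoffs fixed and change $\epsilon$ by a much smaller amount. The polynomial $G$ is unchanged, and the trace becomes $(1-\epsilon)W(r_0)$. So we can reverse the stability again. The displacement of the return map now has alternating signs at three successive points of a transversal. It is analytic, so it has two isolated zeros at which it changes sign in opposite directions. These give a stable and an unstable limit cycle. The three signs persist under small changes of the payoffs.
\end{proof}

The difference from Section IV is algebraic. For a single resource mechanism, the normal form has quadratic $G$ and $Q$, so $Q+\lambda G$ cannot have a triple zero without vanishing identically. For the combined resource they are cubic in general, and a triple zero is possible.

\section{Conclusion}
The two systems of \cite{GC} belong to one family. Each has at most one limit cycle, the sign of $\Lambda$ decides its stability, and it exists on a single interval of time-scale ratios. Combining the two resource mechanisms allows two limit cycles.

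Some questions remain open. When $\Lambda\ne0$, we have explicit bounds for the homoclinic value $\epsilon_h$ but no formula. For the combined resource, Theorem~\ref{thm:mixed} gives only a lower bound on the number of cycles. We have also not treated a purely self-renewing resource with $qe_2\ge1$, where harvesting can exhaust it \cite{Bairagya}.

\end{document}
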